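# MINIMUM CUTS AND THE AMOUNT OF INFORMATION NEEDED FOR PROBABILISTIC INFERENCE

Claude

*Autonomous unpublished manuscript*

The graph of an influence diagram shows which probability tables are needed to answer a query. We determine how much information is needed from each of them. All variables have finitely many outcomes, and an analyst adaptively asks questions, each about a single table. For any ordering of the requisite nodes, the query can be answered exactly by asking each node for a number of probabilities equal to a minimum cut, which separates it from the later nodes and the query. For diagrams without deterministic nodes we prove a converse. In the limit of high precision, every procedure needs as much information as one of these orderings, at all nodes simultaneously, up to a factor depending only on the number of nodes. This holds even for randomized procedures that ask arbitrary yes-or-no questions. The ordering with the fewest questions can be found with polynomially many minimum cut computations.

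---

The tables of a large probabilistic model usually come from different sources, and consulting a source has a cost. It is therefore useful to know in advance what a query will demand of each one. Theorem 4 of Shachter (1988) answers this at the level of whole tables. From the graph alone it finds a set $N_\pi(J,K)$ of nodes whose distributions are needed to compute $\Pr\{X_J\mid X_K\}$. Geiger, Verma and Pearl (1990) established the completeness of the underlying separation criterion and gave a linear time algorithm. Baker and Boult (1990) studied the corresponding pruning of the network, and the Bayes-ball algorithm (Shachter 1998) finds the requisite sets in linear time for both inference and decision problems.

The set of requisite tables cannot be made smaller on the basis of the graph. But a requisite table may have millions of entries while only a few numbers about it are needed. The burden can also be moved from one source to another. A set of nodes expresses neither fact.

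In this paper we replace the set by a list of amounts. Each ordering of the requisite nodes assigns to node $j$ a minimum cut $\kappa_j$, and we give a procedure that asks node $j$ for $\kappa_j$ probabilities. Our main result is that, when there are no deterministic nodes, these lists describe all possible divisions of the burden, up to a factor that depends only on the number of nodes. Suppose that, as $\varepsilon\to0$, accuracy $\varepsilon$ can be reached with $(r_j+o(1))\log_2(1/\varepsilon)$ bits from each node $j$. Then some ordering has $r_j\ge c\,\kappa_j$ for every $j$. If there are $m$ requisite nodes and every variable has $q\ge 4m+4$ outcomes, the cuts have the form $q^{\lambda_j}$, and the lower bound improves to $(q/2)^{\lambda_j}/m^2$. For these diagrams, Shachter's theorem on distributions is the statement of which amounts must be positive.

Several lines of work are related. Our procedure passes summaries of submodels, as do those of Pearl (1986) and Lauritzen and Spiegelhalter (1988), and chooses them by the uncrossing method of Gomory and Hu (1961). Abelson (1980) bounded the communication between two processors by the rank of a matrix of mixed derivatives. Langberg et al. (2019) bounded the number of rounds needed to evaluate sums of products over a communication network. Guo, Perković and Rotnitzky (2023) and Heng, Sun and Guo (2026) find minimal sets of variables for estimation and inference. We know of no earlier characterization of the amounts needed from the individual nodes. It cannot be obtained from bounds on pairs of nodes alone, as our example will show.

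The proof borrows three further ideas. Vanishing on a product of subspaces is the dual description of slice rank (Sawin and Tao 2016), whose connection with the stability of tensors is due to Blasiak et al. (2017). Hayden et al. (2016) and Walter and Witteveen (2021) showed that suitable tensor networks asymptotically attain many minimum cuts at once. Our version of that construction uses the quadratic phases of graph states (Hein, Eisert and Briegel 2004) and the product of determinants argument of Koetter and Médard (2003).

Section 1 gives an example, and Sections 2 and 3 define the cuts and the procedures. Section 4 proves the upper bound. Sections 5, 6 and 7 carry out the three steps of the lower bound, which are combined into the main theorem in Section 8. Section 9 finds the best ordering, and Section 10 gives conclusions and open questions.

## 1. An Assessment Example

Consider a model of a bearing with the six nodes below. A particular value of Vibration has been observed, and we want the distribution of Failure. All six tables are requisite. The fourth column counts the entries that are consistent with the observation.

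| Node | Predecessors | Outcomes | Entries | Plan A | Plan B |
|---|---|---|---|---|---|
| 1 Alloy | none | $q$ | $q$ | $q$ | $2$ |
| 2 Humidity | none | $q$ | $q$ | $q$ | $q$ |
| 3 Load | none | $q$ | $q$ | $q$ | $q$ |
| 4 Wear | 1, 2, 3 | $q$ | $q^4$ | $q^2$ | $q^3$ |
| 5 Failure | 3, 4 | $2$ | $2q^2$ | $2$ | $2q^2$ |
| 6 Vibration | 3, 4 | $q$ | $q^2$ | $q^2$ | $2q$ |

Plan A visits the nodes in the order 1, 2, 3, 4, 6, 5. Once the distributions of Alloy and Humidity are known, we ask only for the distribution of Wear given Load, averaged over those two variables. At the end we need just two weighted sums of the table for Failure. With $q=10$, the plan collects 232 numbers in place of 10,330.

Plan B uses the order 2, 3, 4, 5, 6, 1. It spares the sources for Alloy and Vibration, mainly at the expense of the source for Wear. We will prove that this expense is unavoidable. If node 1 supplies $o(q)$ numbers and node 6 supplies $o(q^2)$, then node 4 must supply on the order of $q^3$. This constraint involves three nodes at once, since any two nodes can be separated by a cut of capacity at most $q^2$.

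## 2. Diagrams, Scopes and Cuts

The diagram has nodes $N=\{1,\dots,n\}$, numbered so that every arc leads to a larger number. Variable $X_j$ has a finite set $\Omega_j$ of at least two outcomes, conditional predecessors $C(j)$, and a table $\pi_j(x_j\mid x_{C(j)})$. No node is declared deterministic, so each table may be any conditional distribution. The graph and the outcome sets are known to the analyst.

Let $J$ and $K$ be disjoint sets of nodes, with $J\ne\varnothing$. Divide $K$ into a set $K_0$ whose values are fixed and a set $L$ whose values are left open. The *answer* is the array of probabilities $\Pr\{x_J\mid x_L,x_{K_0}\}$ over all $x_J$ and $x_L$. When $K_0=\varnothing$, it solves Shachter's problem $\Pr\{f_0(X_J)\mid X_K\}$ for every $f_0$. When $L=\varnothing$, it is a single posterior distribution.

Keep only $J\cup K$ and their ancestors, and delete the arcs leaving $K$. Call the result the *pruned graph*. Let $Q$ be the union of its connected components that meet $J$, with directions ignored. This is a standard description of the requisite set $N_\pi(J,K)$. Put $m=|Q|$ and $U=Q\setminus K$. Three facts follow from the definition:

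- Every unobserved predecessor of a node in $Q$ lies in $U$.
- Every node in $U\setminus J$ has a successor in $Q$.
- Every node in $Q\cap K$ has a predecessor in $U$.

The *scope* of $j\in Q$ is $\sigma(j)=(\{j\}\cup C(j))\setminus K_0$. With $x_{K_0}$ held fixed, define

$$G_\pi(x_J,x_L)=\sum_{x_{U\setminus J}}\ \prod_{j\in Q}\pi_j(x_j\mid x_{C(j)}). \tag{1}$$

**Proposition 1.** *Whenever the evidence has positive probability, the answer is $G_\pi(x_J,x_L)/\sum_{y_J}G_\pi(y_J,x_L)$. The denominator is at most one.*

**Proof.** The tables of nodes outside the pruned graph sum to one. An unobserved node of the pruned graph lies in the same component as its successors there. The remaining sum therefore factors into $G_\pi$ and a function of $x_K$ alone, which cancels. For the last statement, bound the factors with $j\in K$ by one and sum out $U$ in reverse order. ∎

We discard from $L$ any variable that lies in no scope, since the answer does not depend on it. We represent the query by an extra node 0, with scope $\sigma(0)=J\cup L$.

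For $A\subseteq Q\cup\{0\}$, the *boundary* $\partial A$ consists of the variables that lie both in the scope of a node in $A$ and in the scope of a node outside $A$. The *capacity* of $A$ is

$$\operatorname{cap}(A)=\prod_{v\in\partial A}|\Omega_v| .$$

For each $v$, the indicator of $v\in\partial A$ is a submodular function of $A$ that is unchanged by complementation. Hence

$$\operatorname{cap}(A\cap B)\operatorname{cap}(A\cup B)\le\operatorname{cap}(A)\operatorname{cap}(B), \tag{2}$$

$$\operatorname{cap}(A\setminus B)\operatorname{cap}(B\setminus A)\le\operatorname{cap}(A)\operatorname{cap}(B). \tag{3}$$

For $j\in S\subseteq Q$, let

$$\kappa(j,S)=\min\{\operatorname{cap}(A): A\subseteq Q,\ A\cap S=\{j\}\}.$$

This is the smallest cut separating $j$ from node 0 and the rest of $S$. Given an ordering $\prec$ of $Q$, which need not respect the arcs, the *cost* of node $j$ is

$$\kappa_j^\prec=\kappa\bigl(j,\{i\in Q:i\succeq j\}\bigr).$$

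Taking $A=\{j\}$ shows that the cost never exceeds the number of entries of $\pi_j$ consistent with the fixed evidence.

We will also need cuts in the form of disjoint paths.

**Lemma 1. (Disjoint Paths).** *Let each node have a finite set of points as its scope, and call two points adjacent if they share a scope. Let $j$ be a node and $S'$ a set of other nodes, and let $\sigma(S')$ be the union of their scopes. Suppose that every set containing $j$ and disjoint from $S'$ has at least $\lambda$ boundary points. Then there are $\lambda$ disjoint paths from $\sigma(j)$ to $\sigma(S')$, each meeting $\sigma(j)$ only at its start and $\sigma(S')$ only at its end. A path may consist of one point.*

**Proof.** Let $X$ be a set of points meeting all paths from $\sigma(j)$ to $\sigma(S')$. Let $R$ be the set of points reachable from $\sigma(j)\setminus X$ while avoiding $X$. Let $A$ consist of $j$ and all nodes whose scopes meet $R$. Then $A\cap S'=\varnothing$ and $\partial A\subseteq X$, so $|X|\ge\lambda$. Apply Menger's theorem and shorten the paths. ∎

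## 3. Assessment Procedures

A procedure asks a sequence of questions and then reports an answer. Each question concerns the table of one node. The choice of node and question may depend in any way on the earlier replies, and we count only the replies. We consider two kinds of question.

A *linear question* to node $j$ specifies coefficients $a$ and asks for

$$\sum a(x_j,x_{C(j)})\,\pi_j(x_j\mid x_{C(j)}).$$

Reading one entry is a special case. If $a\ge0$, then after scaling the question asks for a single probability: draw $x_{C(j)}$ uniformly, generate $X_j$, and declare success with probability $a$. An *exact procedure* is deterministic, asks finitely many linear questions, and returns the answer exactly whenever all tables are strictly positive.

A *binary question* to node $j$ asks whether $\pi_j$ belongs to a given Borel set. Any finite encoding of information about a table can be obtained through such questions.

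Let $\Pi_j$ be the affine space of real arrays that have the shape of $\pi_j$ and sum to one over $x_j$. A *box* is a product $\mathcal B=\prod_{j\in Q}\mathcal B_j$, where each $\mathcal B_j$ is a closed ball of positive radius in $\Pi_j$ consisting of strictly positive tables.

A vector $r=(r_j)_{j\in Q}$ of nonnegative reals is an *achievable rate* on $\mathcal B$ if for every $\varepsilon>0$ there is a randomized procedure with the following two properties.

1. It puts at most $(r_j+o(1))\log_2(1/\varepsilon)$ binary questions to each node $j\in Q$.
2. For every $\pi\in\mathcal B$, with probability at least $2/3$ it reports every entry of the answer to within $\varepsilon$.

Here $o(1)$ refers to $\varepsilon\to0$ with the diagram and box fixed. Thus $r_j$ measures the information supplied by node $j$ in units of one real number. The box may be very small, so a lower bound on rates applies even to an analyst who already has good approximations to all the tables. In the lower bounds, the tables outside $Q$ are positive, fixed and known.

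## 4. Reduction of Blocks

The *summary* of a set $A\subseteq Q$ is the product of its tables, summed over the variables in their scopes that are not in $\partial A$. It is an array with $\operatorname{cap}(A)$ entries. The following procedure maintains disjoint *blocks* whose summaries are known. Their union is the set of nodes already visited.

```
DEFINE PROCEDURE assess(ordering) TO BE
  BEGIN
    S ← Q; start with no blocks
    FOR each j in Q, in the given order, DO
      BEGIN
        Find A attaining κ(j, S) that consists of j and whole blocks
        Ask node j for the summary of A
        Replace the blocks inside A by the single block A
        S ← S \ {j}
      END
    Combine the summaries of the blocks to obtain G, and normalize
  END.
```

**Theorem 1. (Sufficient Information).** *For every ordering $\prec$, there is an exact procedure that puts $\kappa_j^\prec$ linear questions with nonnegative coefficients to each $j\in Q$, and none to other nodes. It is also correct for tables with zeros, wherever the evidence has positive probability. The vector $\kappa^\prec$ is an achievable rate on every box.*

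**Proof.** We first show that the required set $A$ exists. Start with any set attaining $\kappa(j,S)$. Let $B$ be a current block, created when node $i$ was visited. It is disjoint from $S$, and no subset of $B$ containing $i$ has smaller capacity than $B$.

If $i\in A$, then $\operatorname{cap}(A\cap B)\ge\operatorname{cap}(B)$, so (2) allows us to replace $A$ by $A\cup B$. If $i\notin A$, then $\operatorname{cap}(B\setminus A)\ge\operatorname{cap}(B)$, so (3) allows us to replace $A$ by $A\setminus B$. Neither change affects the other blocks or $A\cap S$. Treating every block in this way gives the required set.

The summary of $A$ is obtained by multiplying $\pi_j$ by the known summaries of the blocks inside $A$, and summing over the remaining variables outside $\partial A$. Each of its entries is therefore a linear question to node $j$ with nonnegative coefficients. No variable of $\sigma(0)$ is ever summed out, because $0\notin A$. At the end the blocks partition $Q$, so their summaries determine (1).

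To use binary questions, find each reply to within $\delta$ by bisection, and use the approximate summaries in later questions. This takes $\log_2(1/\delta)+O(1)$ questions per reply. Every step before normalization is polynomial in bounded quantities, and the normalizing sum is bounded away from zero on a box. The final error is thus $O(\delta)$, and we take $\delta$ to be a small constant multiple of $\varepsilon$. ∎

## 5. What a Procedure Leaves Undetermined

We now begin the lower bound. A procedure that asks few questions leaves each table free to move in many directions, and the answer must be insensitive to all combinations of these moves. This section turns that observation into an algebraic condition.

Let $S\subseteq Q$ be nonempty, let $s=|S|$, and let $h=(h_j)_{j\in S}$ be nonnegative integers. Call a multilinear map with arguments indexed by $S$ *$h$-null* if it vanishes on a product $\prod_{j\in S}V_j$ of complex subspaces, with $V_j$ of codimension at most $h_j$. Real maps and subspaces are complexified.

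This property is preserved when the arguments or the output are composed with linear maps. The $h$-null maps also form an algebraic set. Indeed, they are the projection of an algebraic set along a product of complex Grassmannians, and projection along a projective variety preserves algebraic sets. In particular, a limit of $h$-null maps is $h$-null.

Fix a *reference outcome* $\bot_v$ for each variable, different from the observed value if $v\in K_0$. For $j\in S$, let $u_j$ be a direction in $\Pi_j$, that is, an array summing to zero over $x_j$. Let $G^u_\pi$ be (1) with $u_j$ in place of $\pi_j$ for every $j\in S$. Define

$$\Psi^S_\pi(u)(x_J,x_L)=G^u_\pi(x_J,x_L)\,G_\pi(\bot_J,x_L)-G_\pi(x_J,x_L)\,G^u_\pi(\bot_J,x_L). \tag{4}$$

This is multilinear in $u$ and polynomial in $\pi$, so it is also defined for complex arrays.

**Lemma 2.** *Suppose that the $2^s$ points obtained from $\pi$ by adding $u_j$ to $\pi_j$, for $j$ in a subset of $S$, all consist of positive tables. If their answers are entrywise within $\delta$ of the answer at $\pi$, then every entry of $\Psi^S_\pi(u)$ has absolute value at most $2^{s+1}\delta$.*

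**Proof.** For each such point $\pi'$, Proposition 1 gives

$$|G_{\pi'}(x_J,x_L)G_\pi(\bot_J,x_L)-G_\pi(x_J,x_L)G_{\pi'}(\bot_J,x_L)|\le2\delta .$$

Since $G$ is multilinear in the tables, (4) is the alternating sum of the expressions inside the absolute value. ∎

Call $\pi\in\prod_{j\in Q}\Pi_j$ *generic* if, whenever $\Psi^S_\pi$ is $h$-null, so is $\Psi^S_{\pi'}$ at every point $\pi'$ of the complexification of $\prod_j\Pi_j$. Only finitely many pairs $(S,h)$ need be considered, and each defines an algebraic set of points. The nongeneric points are the real points of those sets that are proper. Hence the generic points form an open set whose complement has measure zero.

**Proposition 2. (Exact Procedures).** *If an exact procedure puts $h_j$ questions to each node $j$ when the tables are $\pi>0$, then $\Psi^S_\pi$ is $h$-null for every nonempty $S$.*

**Proof.** Let $V_j$ consist of the directions on which all questions put to node $j$ vanish. Small moves in these directions change no reply, and hence do not change the answer. Apply Lemma 2 with $\delta=0$, and extend by multilinearity. ∎

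For binary questions we use the product structure of transcripts (Yao 1979) and the convexity argument for finding a grid inside a dense set (Erdős 1964).

**Proposition 3. (Randomized Procedures).** *Let $r$ be achievable on some box, let $S\subseteq Q$ be nonempty, and put $h_j=\lfloor s r_j\rfloor$. Then $\Psi^S_\pi$ is $h$-null at some generic $\pi$.*

**Proof.** Shrink the box until all its points are generic. For $j\in S$ put $d_j=\dim\Pi_j-h_j$. We may assume that every $d_j\ge1$, since otherwise we can take $V_j=0$. Because $h_j+1>sr_j$, we can choose $0<\eta<1/s$ with $\eta(h_j+1)>r_j$ for all $j\in S$.

*A large product set.* Give each $\mathcal B_j$ its uniform probability measure $\mu_j$, independently. For a given $\varepsilon$, fix the random choices of the procedure so that it is correct on a set of measure at least $2/3$. Let $b_j$ be its bound on the number of questions to node $j$.

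The inputs that produce a given sequence of replies form a product $\prod_jR_j$. When the other tables are fixed, at most $2^{b_j}$ sequences can occur, and their sides $R_j$ partition $\mathcal B_j$. So the side containing a random input has measure less than $2^{-b_j}/(6m)$ with probability at most $1/(6m)$. With probability at least $1/2$, therefore, the procedure is correct and no side is that small. It follows that there is one product with

$$\mu_j(R_j)\ge\varepsilon^{\,r_j+o(1)}\quad\text{for all } j\in Q, \tag{5}$$

on at least half of which the common report is correct.

*A grid of correct points.* Draw independent uniform points $\pi_j^0,\dots,\pi_j^{d_j}$ from $R_j$ for each $j\in S$, and one point $\pi_j^0$ from $R_j$ for each $j\in Q\setminus S$. By Jensen's inequality, applied one coordinate at a time, the report is correct at every combination of these points with probability at least $2^{-\prod_{j\in S}(d_j+1)}$. This bound does not depend on $\varepsilon$.

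For $j\in S$, the affine span of any $d_j$ of the points has codimension at least $h_j+1$. The set within distance $\varepsilon^\eta$ of that span has $\mu_j$-measure $O(\varepsilon^{\eta(h_j+1)})$. By (5), the remaining point falls there with probability tending to zero. For small $\varepsilon$ we can therefore choose the points so that all combinations are correct, and each point is at distance at least $\varepsilon^\eta$ from the affine span of the other points for its node.

*Passing to the limit.* Let $V_j^\varepsilon$ be spanned by the $d_j$ differences $\pi_j^a-\pi_j^0$. It has codimension $h_j$. By the distance condition, each unit vector in it is a combination of these differences with coefficients of absolute value at most $\varepsilon^{-\eta}$.

Lemma 2, with $\delta=2\varepsilon$, shows that $\Psi^S_{\pi^0}$ is $O(\varepsilon)$ on every choice of differences. On unit vectors from the spaces $V_j^\varepsilon$ it is therefore $O(\varepsilon^{1-s\eta})$, which tends to zero. By compactness, along some sequence $\varepsilon\to0$ the points $\pi^0$ converge to a point $\pi$ of the box, and the subspaces converge to subspaces $V_j$ of the same dimensions. Then $\Psi^S_\pi$ vanishes on $\prod_jV_j$. ∎

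## 6. Removing the Normalization

The map $\Psi$ is hard to study directly, because tables must sum to one and the answer is a ratio. We remove both difficulties by setting aside the reference outcomes.

For each variable $v$ that lies in a scope, choose a nonempty set of *regular* outcomes not containing $\bot_v$. For $v\in K_0$, only the observed value is regular. A *potential* $\phi_j$ is an arbitrary complex function of the regular configurations of $\sigma(j)$. Define

$$T(\phi)(x_J,x_L)=\sum_{x_{U\setminus J}\text{ regular}}\ \prod_{j\in Q}\phi_j(x_{\sigma(j)})$$

for regular $x_J$ and $x_L$. When the potentials outside $S$ are fixed, this is a multilinear map of the potentials in $S$, which we denote by $T^S$.

**Proposition 4. (From Tables to Potentials).** *If $\Psi^S_\pi$ is $h$-null at a generic $\pi$, then $T^S$ is $h$-null for every choice of regular outcomes and of potentials in $Q\setminus S$.*

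**Proof.** Give each arc $u\to j$ of the pruned graph within $Q$ the weight $n^j$. Let $\operatorname{in}(j)$ and $\operatorname{out}(j)$ be the total weights entering and leaving $j$. Put $a_v=1$ for $v\in J$, and $a_v=\operatorname{out}(v)-\operatorname{in}(v)$ for $v\in U\setminus J$. In the second case $v$ has a successor in $Q$, so $a_v\ge n^{v+1}-(n-1)n^v>0$.

Given potentials $\phi$ and a parameter $t$, define complex arrays $\pi^{t,\phi}$. The entry for a regular outcome $x_j$ is as follows.

| | All predecessors regular | Otherwise |
|---|---|---|
| $j\in U$ | $t^{a_j}\phi_j(x_{\sigma(j)})$ | $0$ |
| $j\in Q\cap K$ | $\phi_j(x_{\sigma(j)})$ | $t^{\operatorname{in}(j)}$ |

The entry for $\bot_j$ makes the sum over $x_j$ equal to one, and any other outcomes receive zero. For $j\in U$, the entry for $\bot_j$ is $1+O(t)$. In this proof, $O(t)$ denotes a polynomial divisible by $t$.

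Fix a regular $x_L$, and consider a term of (1) that is not identically zero. Let $H$ consist of the nodes of $U$ with regular outcomes, together with the nodes of $Q\cap K$ whose predecessors all have regular outcomes. No arc of the pruned graph enters $H$ from outside. The term equals $t^{e(H)}\bigl(\prod_{j\in H}\phi_j+O(t)\bigr)$, where

$$e(H)=\sum_{v\in H\cap U}a_v+\sum_{k\in(Q\cap K)\setminus H}\operatorname{in}(k)=\sum_{j\in H}\bigl(\operatorname{out}(j)-\operatorname{in}(j)\bigr)+e_0(H\cap J)$$

and $e_0$ depends only on $H\cap J$.

The last sum is the total weight of the arcs leaving $H$. It is nonnegative, and it vanishes exactly when $H$ is a union of components. Every component in $Q$ meets $J$. Thus, if $x_J$ is regular, the lowest power of $t$ comes only from $H=Q$. If $x_J=\bot_J$, it comes only from $H=\varnothing$. That set arises from exactly one configuration, $x_U=\bot_U$, because each node of $Q\cap K$ has a predecessor in $U$. Hence there are integers $\alpha$ and $\beta$ such that, for all regular $x_J$ and $x_L$,

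$$G_{\pi^{t,\phi}}(x_J,x_L)=t^\alpha\bigl(T(\phi)(x_J,x_L)+O(t)\bigr),\qquad G_{\pi^{t,\phi}}(\bot_J,x_L)=t^\beta\bigl(1+O(t)\bigr). \tag{6}$$

By genericity, $\Psi^S$ is $h$-null at $\pi^{t,\phi}$. Each array $\pi_j^{t,\phi}$ is an affine function of $\phi_j$ alone. Compose the arguments of $\Psi^S$ with the linear parts of these functions, and keep only the regular entries of its output. The result is still $h$-null.

Under this composition, $G^u$ becomes the mixed derivative of (6) with respect to the potentials in $S$. Since $S$ is nonempty, the derivative of the constant 1 is zero. So the composed map is $t^{\alpha+\beta}(T^S+O(t))$. Divide by $t^{\alpha+\beta}$ and let $t\to0$. ∎

## 7. Potentials That Attain All the Cuts

It remains to choose potentials for which $T^S$ is not $h$-null when $h$ is small. A single choice must make full use of the cuts around all the nodes of $S$.

Let $p>2m+2$ be a prime. For each variable, let $k_v\ge0$ be the largest integer with $p^{k_v}<|\Omega_v|$. Define $\kappa_p(j,S)$ in the same way as $\kappa(j,S)$, with $p^{k_v}$ in place of $|\Omega_v|$.

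**Proposition 5. (Simultaneous Cuts).** *For every nonempty $S\subseteq Q$, there are regular outcomes and potentials in $Q\setminus S$ such that, if $T^S$ is $h$-null, then*

$$\sum_{j\in S}\frac{h_j}{\kappa_p(j,S)}\ge1. \tag{7}$$

**Proof.** Give $v$ exactly $p^{k_v}$ regular outcomes, and write them as vectors of $k_v$ *digits* in the field $\mathbb F_p$. Regard each scope as a set of digits. Call the nodes of $S\cup\{0\}$ *terminals*. Let $E$ be the set of digits in the scopes of terminals, and let $I$ be the set of remaining digits. For $j\in S$, partition $E$ into three sets:

- $P_j$, the digits in $\sigma(j)$ and in no other terminal scope;
- $Z_j$, the digits in $\sigma(j)$ and in some other terminal scope;
- $Y_j$, the digits outside $\sigma(j)$.

Write $\kappa_p(j,S)=p^{\lambda_j}$. Lemma 1 gives $\lambda_j$ disjoint paths from $\sigma(j)$ to the other terminal scopes. At most $|Z_j|$ of them consist of one digit. The others, which we call *long*, run from $P_j$ through $I$ to $Y_j$. Each step of a long path joins two digits that share the scope of a nonterminal node. Let $P_j'$ and $Y_j'$ be the sets of starts and ends of the long paths.

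*Choice of a quadratic form.* Let $M$ be a symmetric matrix indexed by the digits. It has a separate indeterminate for each unordered pair of digits, possibly equal, that share a nonterminal scope, and zeros elsewhere. Consider the polynomials over $\mathbb F_p$

$$\det M_{I,I}\qquad\text{and}\qquad\det M_{P_j'\cup I,\;Y_j'\cup I}\quad(j\in S),$$

where an empty determinant is one.

The first is nonzero, since $M_{I,I}$ can be set to the identity. For the determinant belonging to $j$, assign one to the steps of its long paths and to the diagonal entries of the digits of $I$ off those paths, and assign zero elsewhere. A path $v_0,\dots,v_l$ then contributes a block with rows $v_0,\dots,v_{l-1}$ and columns $v_1,\dots,v_l$. This block is triangular with unit diagonal, so the determinant is $\pm1$.

The product of these $s+1$ nonzero polynomials has degree at most $2s+2<p$ in each indeterminate. It is therefore nonzero at some assignment of values in $\mathbb F_p$. Fix that assignment, and form the Schur complement

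$$M'=M_{E,E}-M_{E,I}M_{I,I}^{-1}M_{I,E}.$$

The determinant for $j$ equals $\pm\det M_{I,I}\det M'_{P_j',Y_j'}$. Thus, for every $j\in S$,

$$\rho_j:=\operatorname{rank}M'_{P_j,Y_j}\ge\lambda_j-|Z_j|. \tag{8}$$

*Choice of potentials.* Let $\omega=\exp(2\pi\mathrm i/p)$. Each monomial of $x^\top Mx$ involves the digits of a single nonterminal scope. We can therefore choose the potentials in $Q\setminus S$ so that their product is $\omega^{x^\top Mx}$. Pair the output of $T^S$ with an arbitrary potential $\phi_0$ on $\sigma(0)$. Completing the square and summing over $x_I$ gives the multilinear form

$$F=g\sum_{x_E}\omega^{x_E^\top M'x_E}\prod_{j\in S\cup\{0\}}\phi_j(x_{\sigma(j)}).$$

Here $g$ is a Gauss sum of modulus $p^{|I|/2}$, so $F\ne0$. Let $\|F\|^2$ be the sum of the squared moduli of its coefficients.

*Singular values.* Fix $j\in S$. Arrange the coefficients of $F$ as a matrix, with rows indexed by the argument of $\phi_j$ and columns by the arguments of the other potentials. After zero columns are removed, the matrix is block diagonal, with one block for each value of $x_{Z_j}$. Up to row and column factors of modulus one, each block has entries

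$$g\,\omega^{2x_{P_j}^\top M'_{P_j,Y_j}x_{Y_j}}.$$

Since $p$ is odd, invertible linear changes of $x_{P_j}$ and $x_{Y_j}$ turn this block into $g$ times the Kronecker product of the Fourier matrix of $\mathbb F_p^{\rho_j}$ with a matrix of ones. The whole matrix therefore has $p^{|Z_j|+\rho_j}$ nonzero singular values, all equal. By (8), the square of each is at most $\|F\|^2/p^{\lambda_j}$. Consequently, substituting any unit vector for $\phi_j$ leaves a form of squared norm at most $\|F\|^2/p^{\lambda_j}$.

*The inequality.* Suppose that $T^S$ vanishes on $\prod_jV_j$, with codimensions at most $h_j$. For each $j\in S$, extend an orthonormal basis of $V_j$ to one of the whole space, adding at most $h_j$ vectors. In these bases, every nonzero coefficient of $F$ involves an added vector. Hence $\|F\|^2\le\sum_{j\in S}h_j\|F\|^2/p^{\lambda_j}$, which is (7). ∎

## 8. The Information Required from Each Node

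We can now state the main result. Put $c_n=n^{-2}(4n+4)^{-n}$.

**Theorem 2. (Necessary and Sufficient Amounts of Information).** *Consider an inference problem in a diagram with $n$ nodes, none deterministic, each with a finite set of at least two outcomes.*

*(a) For every ordering $\prec$ of $Q$, an exact procedure solves the problem with $\kappa_j^\prec$ linear questions to each $j\in Q$, and $\kappa^\prec$ is an achievable rate on every box.*

*(b) If $r$ is an achievable rate on some box, then there is an ordering $\prec$ with*

$$r_j\ge c_n\,\kappa_j^\prec\quad\text{for every } j\in Q.$$

*(c) Suppose also that every variable has $q\ge4m+4$ outcomes, and write $\kappa_j^\prec=q^{\lambda_j^\prec}$. Then for each such $r$ there is an ordering with*

$$r_j\ge m^{-2}(q/2)^{\lambda_j^\prec}\quad\text{for every } j\in Q.$$

*(d) Parts (b) and (c) also hold when $r_j$ is the number of questions that an exact procedure puts to node $j$ at a positive generic $\pi$, and thus at almost every specification of the tables.*

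**Proof.** Part (a) is Theorem 1.

For the other parts, fix a prime $p>2m+2$ and a nonempty $S\subseteq Q$. By Proposition 3 for rates, or Proposition 2 for exact procedures, $\Psi^S$ is $h$-null at a generic point for some $h$ with $h_j\le sr_j$. Propositions 4 and 5 then give

$$\sum_{j\in S}\frac{s\,r_j}{\kappa_p(j,S)}\ge1 .$$

So some $j\in S$ has $r_j\ge\kappa_p(j,S)/m^2$. Start with $S=Q$, put such a node first, remove it from $S$, and repeat. The resulting ordering satisfies

$$r_j\ge m^{-2}\,\kappa_p\bigl(j,\{i:i\succeq j\}\bigr)\quad\text{for all } j\in Q.$$

For (b), Bertrand's postulate supplies a prime with $2m+2<p<4m+4$. Since $p^{k_v}\ge|\Omega_v|/p$ and a boundary has at most $n$ variables, we have $\kappa_p\ge p^{-n}\kappa$.

For (c), it supplies a prime with $q/2<p<q$. Then $p>2m+2$ and every $k_v=1$, so the cut for node $j$ is $p^{\lambda_j^\prec}$. ∎

Every cost is positive. The theorem thus includes the statement that information is needed from the nodes of $Q$ and from no others. For a fixed graph, it also gives the exact growth rates.

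**Corollary 1. (Exponents).** *Fix a graph without deterministic nodes and a query, and give every variable $q$ outcomes. Rates $r_j=O(q^{e_j})$ are achievable as $q\to\infty$ if and only if some ordering has $\lambda_j^\prec\le e_j$ for all $j\in Q$.*

**Proof.** Sufficiency is part (a). For necessity, one of the finitely many orderings satisfies part (b) for infinitely many $q$. ∎

In the example of Section 1, consider which of nodes 1, 4 and 6 comes first in the ordering supplied by part (b). If it is node 1, its cost is at least $q$. If it is node 6, its cost is at least $q^2$. If it is node 4, the boundary must contain Alloy, Load and Wear, and the cost is at least $q^3$. This proves the claim made there.

## 9. Computing the Best Order

Shachter (1988) asked for the most efficient order of node reductions. If efficiency is measured by the largest array formed during elimination, the question leads to treewidth, which is NP-hard to compute (Arnborg, Corneil and Proskurowski 1987). If it is measured by the information requested, the best ordering is easy to find.

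For distinct $i,j\in Q\cup\{0\}$, let $\ell(i,j)$ be the least capacity of a set containing exactly one of them. Let $\ell^*$ be the largest of these values. Clearly $\kappa(j,S)\ge\ell(i,j)$ for every $i\ne j$ in $S\cup\{0\}$. Following the terminology of Queyranne (1998), call $j$ *pendant in $S$* if equality holds for some such $i$.

**Theorem 3. (Best Ordering).** *Every nonempty $S\subseteq Q$ has a pendant node. An ordering formed by repeatedly removing a pendant node, starting from $Q$, minimizes both the sum and the maximum of the costs over all orderings. Its maximum cost is $\ell^*$, and it can be found with $O(m^2)$ minimum cut computations.*

**Proof.** Consider the triples $(a,b,A)$ in which $a\in S\cap A$, $b\in(S\cup\{0\})\setminus A$, $0\notin A$, and $\operatorname{cap}(A)=\ell(a,b)$. Such triples exist, with $b=0$. Choose one with $|A\cap S|$ smallest.

Suppose that $A\cap S$ contains some $a'\ne a$. Let $B$ attain $\ell(a,a')$, complemented if necessary so that $b\notin B$. Then $A\cup B$ separates $a$ from $b$, so (2) gives $\operatorname{cap}(A\cap B)\le\operatorname{cap}(B)$. Thus $A\cap B$ is a minimum cut between $a$ and $a'$. It omits 0 and contains fewer nodes of $S$ than $A$ does, which is a contradiction. Hence $A\cap S=\{a\}$, and $a$ is pendant.

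Next fix a threshold $\tau$. Call $i$ and $j$ equivalent if $i=j$ or $\ell(i,j)>\tau$. This relation is transitive, because a cut separating two nodes separates any third node from one of them. Place node 0 last. In any ordering, a node that is not last in its class costs more than $\tau$. In an ordering by pendant nodes, these are the only nodes that cost more than $\tau$.

That ordering therefore minimizes the number of costs above every threshold, and so minimizes their sum and maximum. Some cost exceeds $\tau$ exactly when $\ell^*>\tau$, so the maximum is $\ell^*$. To construct the ordering, we compute the values $\ell(i,j)$ once and at most $m$ values $\kappa(j,S)$ at each step. Each is a minimum cut with weights $\log|\Omega_v|$ on the variables. ∎

For the total amount of information with equal outcome sets, we can avoid both the constant $c_n$ and the restriction to large $q$.

**Corollary 2. (Total Information).** *Suppose that there are no deterministic nodes and every variable has $q\ge2$ outcomes, and write $\ell^*=q^w$. Then $mq^w$ linear questions suffice. Every exact procedure asks at least $(q-1)^w$ questions at every positive generic $\pi$, and every achievable rate has $\sum_jr_j\ge(q-1)^w/2$.*

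**Proof.** The upper bound follows from Theorems 1 and 3.

For the lower bound, take $i$ and $j$ with $\ell(i,j)=q^w$, and let $S=\{i,j\}\setminus\{0\}$. Give each variable in a scope $q-1$ regular outcomes, labeled alike. Pair the output of $T^S$ with a potential $\phi_0$, as in Proposition 5.

Lemma 1 gives $w$ disjoint paths from $\sigma(i)$ to $\sigma(j)$. Each step lies in the scope of a node other than $i$ and $j$. Let the potentials of those other nodes, including node 0 if it is among them, be indicators that force the variables to be equal along each path.

What remains is a bilinear form in $\phi_i$ and $\phi_j$. On functions of the path ends alone, it is a positive multiple of the standard pairing in dimension $(q-1)^w$, so its rank is at least $(q-1)^w$. If a bilinear form vanishes on a product of two subspaces, its rank is at most the sum of their codimensions. Thus $T^S$ can be $h$-null only if $\sum_{a\in S}h_a\ge(q-1)^w$. Apply Propositions 2, 3 and 4 with $s\le2$. ∎

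## 10. Conclusions

The graph and the sizes of the outcome sets determine more than which tables a query requires. In a diagram without deterministic nodes, they determine how much must be learned from each table and how that burden can be shared, up to a factor depending only on the number of nodes. Within that factor, and in the limit of high precision, nothing is gained by nonlinear questions, randomization, or repeated visits to a source. It is enough to visit each source once and ask for probabilities.

These results count information and not arithmetic, so forming a question or replying to it may still be expensive. The lower bounds do not address a fixed, coarse tolerance. We have not tried to optimize $c_n$, and the bounds say little when all variables are binary.

Deterministic nodes remain open. Theorem 1 still applies if their functions are treated as tables, but the converse can fail. Many deterministic functions of a single variable can form a large boundary with few possible configurations. An extension would need a notion of capacity that accounts for this. Another natural problem is to find the corresponding tradeoffs when one source holds several tables.
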